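# Inverting the Gradient of a ReLU Network at Linear Width via Integer Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a training batch can be computed from a single gradient of a ReLU network, a basic question about the privacy of federated learning. A batch of $B$ high-dimensional examples is not determined unless the width is of order $B$. Existing methods for randomly initialized networks need exponential time, a much wider network, or a prior on the data. We give a deterministic polynomial-time decoder that recovers every example, to any prescribed accuracy, at width linear in $B$. It applies to fully connected networks of any depth with biases and a fixed number of outputs, under the squared, logistic and cross-entropy losses. It knows neither the labels nor $B$. With two or more hidden layers the inputs may be arbitrary separated real vectors, in any dimension. The decoder reads polynomially many bits of the weights and the gradient, so the result concerns exact gradients and is not an attack on floating-point systems.

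## 1 Introduction

We are interested in recovering $x_1,\dots,x_B\in\mathbb R^d$ from the gradient of a loss $\sum_{i=1}^B\phi_i(f(x_i))$, where
$$
h^0(x)=x,\qquad h^\ell(x)=\big(W^\ell h^{\ell-1}(x)+b^\ell\big)_+\in\mathbb R^{m_\ell},\qquad f(x)=A^{\mathsf T}h^L(x)\in\mathbb R^K .
$$
The parameters $\theta=(W^1,b^1,\dots,W^L,b^L,A)$ are known. The functions $\phi_i$, which carry the labels, are unknown.

Let $H^\ell$ have columns $h^\ell(x_i)$, and write $X=H^0$. The *activation pattern* $S^\ell\in\{0,1\}^{m_\ell\times B}$ marks the positive entries of $H^\ell$. The *residuals* $r_i=\nabla\phi_i(f(x_i))$ form the columns of $R\in\mathbb R^{K\times B}$. With $\odot$ denoting the entrywise product, backpropagation computes
$$
P^L=AR,\qquad E^\ell=S^\ell\odot P^\ell,\qquad P^{\ell-1}=(W^\ell)^{\mathsf T}E^\ell. \tag{1.1}
$$
We observe the gradients with respect to $W^\ell$ and $b^\ell$, namely
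$$
G^\ell=E^\ell(H^{\ell-1})^{\mathsf T},\qquad \beta^\ell=E^\ell\mathbf 1,\qquad \ell=1,\dots,L. \tag{1.2}
$$

Our main theorem shows that (1.2) can be solved for $X$ in polynomial time, essentially whenever the activation patterns have full column rank. Corollary 2.1 shows that, at Gaussian initialization and for fixed depth and separation, width $O(B)$ is enough.

### 1.1 Motivating examples

**Example 1.1 (Regression).** A client holds pairs $(x_i,y_i)$ with $|y_i|\le1$ and sends one gradient to a server. The losses are $\phi_i(z)=\frac12|z-y_i|^2$. If the server sees only the sum of many clients' gradients, the same model applies to the union of their batches. It is natural to hope that the large value of $B$ then makes inversion computationally infeasible.

**Example 1.2 (Classification).** With $K+1$ classes, subtracting the output weights of class $0$ from those of all classes changes neither the cross-entropy loss nor (1.2). We may therefore take
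$$
\phi_i(z)=\log\Big(1+\sum_{k=1}^Ke^{z_k}\Big)-z_{y_i},\qquad z_0=0 .
$$
The case $K=1$ is the logistic loss. If $p_0,\dots,p_K$ are the softmax probabilities, then $v^{\mathsf T}\nabla^2\phi_i(z)v\ge\sum_kp_0p_kv_k^2$. Hence $\nabla^2\phi_i(z)\succeq(K+1)^{-2}e^{-4|z|}I$.

### 1.2 Decoding by integer relations

Let $D_i$ be the diagonal matrix holding column $i$ of $S^L$, and put $\Psi=[D_1A,\dots,D_BA]\in\mathbb R^{m_L\times KB}$. The decoder has four steps.

1. Find $S^L$, up to the order of its columns, by a recipe from Section 3.
2. Solve the linear system $\beta^L=\Psi\operatorname{vec}(R)$ for $R$.
3. For $\ell=L-1,\dots,1$, compute $P^\ell$ from (1.1). Then find each row of $S^\ell$ from the subset-sum equation $\beta^\ell_j=\sum_iS^\ell_{ji}P^\ell_{ji}$.
4. Solve $G^1=E^1X^{\mathsf T}$ for $X$.

Steps 1 and 3 use the Lenstra–Lenstra–Lovász (LLL) algorithm [10] to find integer linear relations among real numbers. The main difficulty is Step 1.

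### 1.3 Advantages and limitations

The decoder needs no statistical model of the data, and the server does not tamper with the weights. The inputs need not be quantized. For $L\ge2$ they need not be normalized or linearly independent, and $B$ may be much larger than $d$.

The main limitation is precision, since the number of bits required is polynomial in the size of the problem. We also use the hidden biases, the exponent of the running time depends on $K$, and the case $L=1$ needs condition (A3) below. We make no claim about inversion at linear width under inverse-polynomial noise.

### 1.4 Geometry of the gradient equations

Linear width is necessary in general. Let $U$ be the span of the rows of $W^1$ and $G^1$, so $\dim U\le2m_1$. An orthogonal map that fixes $U$ pointwise can be applied to the batch without changing any activation or any gradient. If the batch spans at least $2m_1+2$ dimensions, this gives infinitely many batches with the same norms, mutual distances and gradient.

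To see the computational obstacle, take $K=1$. The bias gradient $\beta^L$ reveals the vector $S^Lr$, where $r=R^{\mathsf T}$. The integer relations among its entries determine the column space of $S^L$. It remains to find $B$ binary vectors in a lattice of rank $B$. Direct lattice reduction gives no guarantee here, because its approximation factor is exponential and many other lattice vectors are almost as short.

We avoid this search by posing a relation problem in a larger space of matrices or tensors. Its solutions are exactly the objects that are *diagonal in the unknown basis*. Any basis of the solution space, however long its vectors, then reveals the unknown basis through an eigenvector computation.

### 1.5 Related work

Gradient inversion was demonstrated empirically by Zhu, Liu and Han [15]. Wang, Lee and Lei [14] proved approximate recovery by tensor methods for wide random two-layer networks and linearly independent unit-norm inputs. SPEAR [3] recovers batches exactly from the low rank and sparsity of ReLU gradients, but its sampling cost is exponential in $B$. Fowl et al. [4] obtain exact recovery by modifying the model. The semidefinite method of Kueng and Tropp [8] finds a binary factor of a low-rank matrix in polynomial time. Its Schur independence condition would require width of order $B^2$ here.

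The closest work is that of Li et al. [11], who relate gradient inversion to the hidden subset sum problem. For that problem, Nguyen and Stern [12] first compute the lattice containing the hidden binary vectors, and we use their idea in Section 3.1. Their second stage takes exponential time. The heuristic polynomial-time replacement of Coron and Gini [2] needs quadratically many sums. To our knowledge, no earlier method has a polynomial-time guarantee at linear width for random weights and general batches.

Step 3 is the subset-sum algorithm of Lagarias and Odlyzko [9], analyzed in the manner of Frieze [5]. Lattice reduction was combined with anti-concentration to solve noiseless learning problems in [1, 13]. Extracting components by simultaneous diagonalization goes back to Jennrich [7]. The new ingredients are the relation problems of Sections 3.2–3.4 and their analysis when the patterns and residuals both depend on the weights.

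## 2 Main result

Throughout, $K$ is fixed and $|\cdot|$ is the Euclidean norm. For a matrix $M$, we write $M_J$ for its rows indexed by $J$. Let $N$ be a known integer larger than $B$ plus the number of parameters. The symbol $\operatorname{poly}(N)$ denotes an explicit polynomial that depends only on $K$ and may change from line to line.

The batch and the losses are fixed, and $\theta$ is random. We assume the following.

**(A1)** The law of $\theta$ has a density bounded by $2^N$.

**(A2)** We have $|x_i|\le1$. On an open convex set $\Omega\subseteq\mathbb R^K$, each $\phi_i$ is $C^2$, with $|\nabla\phi_i|\le2^N$ and $\nabla^2\phi_i\succeq2^{-N}I$.

**(A3)** This condition applies only when $L=1$. If $K=1$, then $|x_i|=1$ and $1-\langle x_i,x_k\rangle\ge2^{-N}$ for $i\ne k$. If $K\ge2$, then the matrix with columns $(x_i,1)$ has $B$th singular value at least $2^{-N}$.

Condition (A1) covers Gaussian initialization, and also any fixed network after an exponentially small Gaussian perturbation. It implies that almost surely no preactivation vanishes.

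Fix a partition $I_1,\dots,I_K$ of the last hidden layer into blocks of nearly equal size. Call a list of patterns *regular* if
$$
S^1,\dots,S^{L-1},\ S^L_{I_1},\dots,S^L_{I_K}\quad\text{all have rank }B .
$$
Let $\mathcal E$ be the event that the patterns are regular, $\|\theta\|_\infty\le2^N$, and $f(x_i)\in\Omega$ for every $i$.

**Theorem 2.1.** *Assume (A1)–(A3). There is a deterministic algorithm that, given $N$, an integer $t\ge1$, and the entries of $\theta$ and of (1.2) to within $2^{-t-\operatorname{poly}(N)}$, runs in time polynomial in $N$ and $t$ and has the following guarantee. On $\mathcal E$, outside an event of probability at most $2^{-N}$, it outputs $B$ points which, after reordering, obey*
$$
\max_i|\widehat x_i-x_i|\le2^{-t}.
$$

The proof is in Section 4. For $K=1$ the theorem asks for no more width than regularity does, so it applies even to layers of exactly $B$ units when their patterns are invertible.

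### 2.1 Bounding the width

We now check that $\mathcal E$ is likely at linear width.

**Lemma 2.1.** *Let $v_1,\dots,v_B$ be nonzero vectors whose pairwise angles have sine at least $\gamma\in(0,1]$. Let $w_1,\dots,w_m$ be independent standard Gaussian vectors, and put $p=\gamma/(16\pi)$. If $mp\ge2B$, then the matrix with entries $\mathbb 1\{\langle w_j,v_i\rangle>0\}$ has rank $B$ with probability at least $1-e^{-mp/8}$.*

*Proof.* Fix $c\in\mathbb R^B$ with $k\ge1$ nonzero entries, and discard the other indices. Put $F(w)=\sum_ic_i\mathbb 1\{\langle w,v_i\rangle>0\}$. We show that $\mathbb P(F(w)\ne0)\ge p$.

Let $w(s)=g\cos s+g'\sin s$ for independent standard Gaussian vectors $g,g'$. The two zeros of $\langle w(s),v_i\rangle$ on the circle are the directions perpendicular to $\zeta_i=(\langle g,v_i\rangle,\langle g',v_i\rangle)$. Given $\zeta_i$, the component of $\zeta_{i'}$ perpendicular to $\zeta_i$ is a centered Gaussian with standard deviation at least $\gamma$, independent of the parallel component. Since $\mathbb E|\zeta_{i'}|=\sqrt{\pi/2}$, the zeros for $i$ and $i'$ come within distance $\kappa$ with probability at most $\tan\kappa/\gamma$.

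Take $\kappa=\gamma/(4k)$. With probability at least $1/2$, a given index is *isolated*, meaning that its zeros are farther than $\kappa$ from all others. At an isolated zero, $F(w(s))$ jumps by $\pm c_i$, so it is nonzero on one of the two adjacent arcs of length $\kappa/2$. These arcs are disjoint. The set $\{s:F(w(s))\ne0\}$ therefore has expected length at least $k\kappa/2=\gamma/8$. Dividing by $2\pi$ proves the claim.

While the rank is below $B$, take $c$ orthogonal to the previous rows. The next row increases the rank with conditional probability at least $p$. The Chernoff bound completes the proof. ∎

**Corollary 2.1.** *Let all hidden layers have width $m$, and let the parameters be independent $\mathrm{Normal}(0,2/m)$. Take the losses of Example 1.1 or 1.2, and any inputs in the unit ball with mutual distances at least $\Delta\in(0,1]$. Set $N=C_Kdm^4$ for a sufficiently large constant $C_K$, and assume (A3) if $L=1$. For $\delta\in(0,1/2)$, if*
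$$
m\ \ge\ \frac{C_KL^3}{\Delta}\Big(B+\log\frac L\delta\Big),
$$
*then with probability at least $1-\delta$ the batch is recovered to within $2^{-t}$ in time polynomial in $d$, $m$ and $t$.*

*Proof.* Write $\tilde h^\ell_i=(h^\ell(x_i),1)$, and expose the layers in order. Conditionally, $|h^\ell(x_i)|^2$ has mean $|\tilde h_i^{\ell-1}|^2$. By Bernstein's inequality,
$$
|\tilde h^\ell_i|^2\le(1+1/L)|\tilde h_i^{\ell-1}|^2+1
$$
except with probability $e^{-cm/L^2}$. On these events, $|\tilde h^\ell_i|^2\le e(L+2)$ for all $\ell$.

Fix two inputs, and let $\varrho_\ell$ be the distance between their features at layer $\ell$. Let $z,z'$ be their preactivations at one unit of that layer. Symmetry of $(z,z')$ gives $\mathbb E(z_+-z'_+)^2\ge\frac14\mathbb E(z-z')^2$, and also
$$
\mathbb E(z_+-z'_+)^2\ge\tfrac12\mathbb E\big[(z-z')^2(1-\mathbb 1\{zz'<0\})\big].
$$
The augmented features have norm at least one, so their angle is at most $\pi\varrho_{\ell-1}/2$. Thus $\mathbb P(zz'<0)\le\varrho_{\ell-1}/2$. The Cauchy–Schwarz and Bernstein inequalities now give
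$$
\varrho_\ell^2\ge\varrho_{\ell-1}^2\Big(\max\Big\{\tfrac12,\ 1-\sqrt{3\varrho_{\ell-1}/2}\Big\}-\frac1{10L}\Big),
$$
except with probability $e^{-cm/L^2}$. The factor is always at least $0.4$. It is at least $1-1/(5L)$ when $\varrho_{\ell-1}\le1/(150L^2)$. By induction, $\varrho_\ell\ge c\min\{\Delta,L^{-2}\}$.

The parallelogram spanned by two augmented features has area at least $\varrho_\ell$. Their angle therefore has sine at least $c\Delta/L^3$. Apply Lemma 2.1 to each layer and each block $I_k$. A union bound shows that the patterns are regular with probability at least $1-\delta/2$.

Except with probability $\delta/4$, we also have $\|\theta\|_\infty\le2^N$ and $\|A\|_F^2\le4K$. All outputs then lie in a fixed ball $\Omega$ of radius $O(\sqrt{KL})$. Conditions (A1) and (A2) hold for this $\Omega$ and our $N$, and $2^{-N}\le\delta/4$. Theorem 2.1 applies. ∎

Only the density and the norm of $A$ enter this proof. It therefore also covers the differences of $K+1$ independent Gaussian output vectors in Example 1.2.

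## 3 Recipes for finding the last activation pattern

Write $S=S^L$, and let $\theta'$ collect all parameters except $b^L$. For fixed regular patterns, we regard $(\theta',R)$ as free variables. The entries of $P^\ell$, $E^\ell$ and $\Psi$ are then integer polynomials.

Choose $B$ independent rows of $S$ in each block $I_k$, and let $J_*$ be their union. Then
$$
\det\Psi_{J_*}\ \text{is a nonzero integer polynomial in }A. \tag{3.1}
$$
Indeed, at $A_{jk}=\mathbb 1\{j\in I_k\}$ this matrix is, up to permutations, block diagonal with invertible blocks.

Call a real polynomial *admissible* if, for some ordering of the variables, its lexicographically leading coefficient has modulus at least $2^{-N}$. Every nonzero integer polynomial is admissible.

**Definition 3.1 (Relation problem).** A *relation problem* consists of a real matrix $V$ of dimensions at most $\operatorname{poly}(N)$ and a subspace $\mathcal Z\subseteq\ker V$, with two properties.

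- The subspace $\mathcal Z$ is determined by the patterns and is spanned by integer vectors of norm at most $2^{\operatorname{poly}(N)}$.
- Each integer vector $\lambda\notin\mathcal Z$ has a *witness*. This is an admissible polynomial $q_\lambda$ of degree $\operatorname{poly}(N)$, depending only on $\lambda$, the patterns and the batch, such that on $\mathcal E$
$$
|V\lambda|\ge2^{-\operatorname{poly}(N)}|q_\lambda(\theta',R)|.
$$

Section 4 shows that the matrices $V$ below can be approximated from the observations, and that an exact rational basis of $\mathcal Z$ can then be computed. Here we show how these bases give $S$.

Each recipe ends with a family of rational linear maps whose common eigenspaces are $B$ lines, each spanned by a binary vector. These vectors can be found in polynomial time. We compute the rational eigenvalues by factoring characteristic polynomials [10], and intersect eigenspaces one map at a time. At every stage there are at most $B$ subspaces. Each is spanned by binary vectors, so its reduced echelon form has polynomial bit length.

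### 3.1 The column space for one output

Let $K=1$, $a=A$ and $r=R^{\mathsf T}$. The vector $u=\operatorname{diag}(a)^{-1}\beta^L$ equals $Sr$. Take $V=u^{\mathsf T}$ and $\mathcal Z=\ker S^{\mathsf T}$. Cramer's rule supplies the spanning vectors, and $\lambda^{\mathsf T}Sr$ is a witness for $\lambda\notin\mathcal Z$.

Solving this problem gives the column space of $S$, and hence $B$. Let $J$ be the lexicographically first set of $B$ independent rows, and put
$$
T=S_J,\qquad F=ST^{-1},\qquad\text{so that } u_J=Tr .
$$
We know $F$ exactly, since it is the unique basis matrix of the column space with $F_J=I$. It remains to find the columns of the binary matrix $T$.

### 3.2 One output and at least two hidden layers

Fix a unit $j$ of layer $L-1$. Let $\Lambda_j$ be the $B\times B$ diagonal matrix holding row $j$ of $S^{L-1}$, and let $w_j=\operatorname{diag}(a)W^Le_j$. By (1.1) and (1.2),
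$$
\beta_j^{L-1}=w_j^{\mathsf T}S\Lambda_jr .
$$
For a scalar $c$ and a $B\times B$ matrix $C$, define the linear form
$$
V(c,C)=w_j^{\mathsf T}FCu_J-c\,\beta_j^{L-1}=w_j^{\mathsf T}S\,(T^{-1}CT-c\Lambda_j)\,r .
$$
Its coefficients are observable. Let $\mathcal Z$ be the line spanned by the integer vector $\det(T)\,(1,T\Lambda_jT^{-1})$.

For integer $(c,C)\notin\mathcal Z$, the matrix $Z=\det(T)(T^{-1}CT-c\Lambda_j)$ is integer and nonzero. So is $SZ$, because $S$ has full column rank. Therefore
$$
\det(T)\,V(c,C)=\sum_{k,i}(SZ)_{ki}\,a_kW^L_{kj}r_i
$$
is a nonzero integer polynomial. Since $|\det T|\le B!$, it is a witness.

We thus obtain $T\Lambda_jT^{-1}$ for every $j$. The columns of $S^{L-1}$ are distinct, so the common eigenspaces of these matrices are the lines through the columns of $T$. This gives $S=FT$.

### 3.3 One output and one hidden layer

Here the normalization of the inputs takes the place of a second layer. Let $Y=\operatorname{diag}(a)^{-1}G^1=S\operatorname{diag}(r)X^{\mathsf T}$. We can form
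$$
Q=u_Ju_J^{\mathsf T}-Y_JY_J^{\mathsf T}=T\Gamma T^{\mathsf T},\qquad \Gamma_{ik}=r_ir_k\big(1-\langle x_i,x_k\rangle\big).
$$
By (A3), $\Gamma$ has zero diagonal. For symmetric $C$, with its upper triangular entries as coordinates, define
$$
V(C)=\operatorname{tr}(CQ)=2\sum_{i<k}(T^{\mathsf T}CT)_{ik}\big(1-\langle x_i,x_k\rangle\big)r_ir_k .
$$
Let $\mathcal Z=\{C:T^{\mathsf T}CT\text{ is diagonal}\}$. It is spanned by the integer matrices $\det(T)^2\,T^{-\mathsf T}e_ie_i^{\mathsf T}T^{-1}$. For integer $C\notin\mathcal Z$, the displayed polynomial in $r$ is nonzero, and all its nonzero coefficients have modulus at least $2^{-N}$. It is a witness.

Let $C_1,\dots,C_B$ be the computed basis of $\mathcal Z$, and put $C(y)=\sum_ky^kC_k$. Each diagonal entry of $T^{\mathsf T}C(y)T$ is a nonzero polynomial of degree at most $B$. Hence $C(y)$ is invertible for some $y\in\{0,\dots,B^2\}$. For this $y$, the matrices $C(y)^{-1}C_k$ span
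$$
\{TDT^{-1}:D\text{ diagonal}\}.
$$
Their common eigenspaces again give the columns of $T$.

### 3.4 Several outputs

Let $K\ge2$, and let $\Pi$ be the orthogonal projector onto the complement of the column space of $E^L$. Equation (1.2) gives
$$
[G^L,\beta^L]=E^L(\tilde H^{L-1})^{\mathsf T},
$$
where $\tilde H^{L-1}$ is $H^{L-1}$ with a row of ones appended. Thus $\Pi$ is observable when $\tilde H^{L-1}$ has rank $B$.

Let $\lambda$ be indexed by the $K$-element subsets $J$ of the last hidden layer, and let $e_J$ denote the standard orthonormal basis of the exterior power $\bigwedge^K\mathbb R^{m_L}$. Define
$$
\omega_\lambda=\sum_J\lambda_J\det(A_J)\,e_J,\qquad V\lambda=\big(\textstyle\bigwedge^K\Pi\big)\,\omega_\lambda .
$$
The entries of $\bigwedge^K\Pi$ are the $K\times K$ minors of $\Pi$. Put $\chi_i=(\prod_{j\in J}S_{ji})_J$ and $\mathcal Z=\operatorname{span}\{\chi_1,\dots,\chi_B\}$.

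With $v_{ik}=D_iAe_k$, we have $\omega_{\chi_i}=v_{i1}\wedge\dots\wedge v_{iK}$. Column $i$ of $E^L$ is $\varepsilon_i=\sum_kR_{ki}v_{ik}$, and $\Pi\varepsilon_i=0$. We have $r_i\ne0$ when $E^L$ has rank $B$, as Section 4 will ensure. The vectors $\Pi v_{i1},\dots,\Pi v_{iK}$ are then dependent, so $\mathcal Z\subseteq\ker V$.

*Witnesses.* Let $\lambda\notin\mathcal Z$ be an integer vector. The coordinates of
$$
\omega_\lambda\wedge\varepsilon_1\wedge\dots\wedge\varepsilon_B \tag{3.2}
$$
are integer polynomials in $(A,R)$. Suppose that they all vanish identically. By (3.1), we can choose $A$ so that the $KB$ vectors $v_{ik}$ are independent and every $\det A_J$ is nonzero. Taking $r_i=e_{k_i}$ gives
$$
\omega_\lambda\wedge v_{1k_1}\wedge\dots\wedge v_{Bk_B}=0\qquad\text{for all }k_1,\dots,k_B .
$$
Extend the $v_{ik}$ to a basis, and expand $\omega_\lambda$ in wedge products of basis vectors. Each product that occurs must contain one of $v_{1k_1},\dots,v_{Bk_B}$, for every choice of the $k_i$. It must therefore contain a whole group $v_{i1},\dots,v_{iK}$, since otherwise we could choose a missing vector from each group. Having degree $K$, it equals $\pm\omega_{\chi_i}$. Thus $\omega_\lambda\in\operatorname{span}\{\omega_{\chi_i}\}$. As no $\det A_J$ vanishes, $\lambda\in\mathcal Z$, a contradiction.

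The norm of (3.2) equals $|V\lambda|\,|\varepsilon_1\wedge\dots\wedge\varepsilon_B|$, and the second factor is at most $2^{\operatorname{poly}(N)}$ on $\mathcal E$. Any coordinate of (3.2) that is a nonzero polynomial is therefore a witness.

*Extraction.* For $j\in I_2$, define $M_j:\mathcal Z\to\mathbb R^{I_1}$ by
$$
(M_j\lambda)_{j_1}=\sum_{j_3\in I_3,\dots,j_K\in I_K}\lambda_{\{j_1,j,j_3,\dots,j_K\}},
$$
and let $M=\sum_{j\in I_2}M_j$. Let $n_{ik}\ge1$ count the units of $I_k$ that are active on $x_i$. Then
$$
M_j\chi_i=S_{ji}\,n_{i3}\cdots n_{iK}\,S_{I_1}e_i,\qquad M\chi_i=n_{i2}\cdots n_{iK}\,S_{I_1}e_i .
$$
Hence $M$ is a bijection from $\mathcal Z$ onto the column space of $S_{I_1}$, and
$$
M^{-1}M_j\chi_i=(S_{ji}/n_{i2})\,\chi_i .
$$
The columns of $S_{I_2}$ are distinct, so the common eigenspaces are the lines through the $\chi_i$. The union of the sets $J$ in the support of $\chi_i$ is the support of column $i$ of $S$.

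## 4 Proof of the main result

We must show that no witness is too small at the actual value of $(\theta',R)$, although $R$ and the patterns are functions of $\theta$. We do this by exchanging some of the biases $b^L$ for $R$ as coordinates. The first and third lemmas are standard.

**Lemma 4.1.** *Let $q$ be an admissible polynomial of degree at most $D$ in $\nu$ variables. For $0<s\le1$,*
$$
\operatorname{vol}\{y\in[-\tau,\tau]^\nu:|q(y)|<2^{-N}s^D\}\le2Ds\,(2\tau)^{\nu-1}.
$$

*Proof.* Let $y_1^{e_1}\cdots y_\nu^{e_\nu}$ be the leading monomial. Put $q_0=q$, and let $q_k$ be the coefficient of $y_k^{e_k}$ in $q_{k-1}$, so that $|q_\nu|\ge2^{-N}$. Fix the variables other than $y_k$. Factoring in $y_k$ shows that $|q_{k-1}|\ge s^{e_k}|q_k|$ unless $y_k$ is within $s$ of one of $e_k$ roots. This excludes length at most $2e_ks$. Sum over $k$. ∎

**Lemma 4.2.** *Let $\mathcal Q$ be a fixed family of at most $2^{\operatorname{poly}(N)}$ admissible polynomials in $(\theta',R)$, of degree at most $\operatorname{poly}(N)$. There is $\eta=2^{-\operatorname{poly}(N)}$, depending only on these two bounds, such that*
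$$
\mathbb P\big(\mathcal E\text{ holds and }|q(\theta',R)|<\eta\text{ for some }q\in\mathcal Q\big)\le2^{-N}.
$$

*Proof.* There are at most $2^{N^2}$ possible matrices $S$. Apply Lemma 4.1 to the polynomial (3.1) for each of them, and use (A1). For a suitable $\eta_0=2^{-\operatorname{poly}(N)}$, we can discard a part of $\mathcal E$ of probability at most $2^{-N-1}$ so that $|\det\Psi_{J_*}|\ge\eta_0$ on the rest. Call the rest $\mathcal E'$.

Fix $S$, $\theta'$ and the entries of $b^L$ outside $J_*$. The features $H^{L-1}$ are then fixed. Wherever $S^L=S$, the vector of outputs is
$$
(f(x_1),\dots,f(x_B))=\Psi_{J_*}^{\mathsf T}\,b^L_{J_*}+\text{constant}.
$$
By (A2), the map from the outputs to $R$ is injective on $\Omega^B$, with Jacobian determinant at least $2^{-NKB}$. On $\mathcal E'\cap\{S^L=S\}$, the map $b^L_{J_*}\mapsto R$ is therefore the restriction of an injective $C^1$ map whose Jacobian has modulus at least $\eta_02^{-NKB}$.

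Change variables, integrate the remaining entries of $b^L$ over $[-2^N,2^N]$, and sum over $S$. For every measurable set $\mathcal B$ we obtain
$$
\mathbb P\big(\mathcal E',\ (\theta',R)\in\mathcal B\big)\le2^{N^2}\cdot2^N\cdot2^{(N+1)N}\cdot\frac{2^{NKB}}{\eta_0}\,\operatorname{vol}(\mathcal B).
$$
On $\mathcal E'$, all coordinates of $(\theta',R)$ lie in $[-2^N,2^N]$. Apply Lemma 4.1 to every $q\in\mathcal Q$, with $s=2^{-\operatorname{poly}(N)}$ small enough that the union bound is at most $2^{-N-1}$. The resulting threshold $\eta=2^{-N}s^D$ is $2^{-\operatorname{poly}(N)}$. ∎

**Lemma 4.3.** *Let $V$ have $\nu$ columns, and let $\rho,\eta$ be positive rationals. Suppose that $\mathcal Z\subseteq\ker V$ is spanned by integer vectors of norm at most $\rho$, and that $|V\lambda|\ge\eta$ for every integer $\lambda\notin\mathcal Z$ with $|\lambda|\le2^\nu\rho$. Put $\mu=3\cdot2^\nu\rho/\eta$. Given a rational matrix $\widehat V$ with $\|\widehat V-V\|\le1/\mu$, one can compute a basis of $\mathcal Z$ in time polynomial in the input length.*

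*Proof.* The LLL algorithm computes, in polynomial time, a basis $\mathbf b_1,\dots,\mathbf b_\nu$ of a rational lattice with the following property [10, Propositions 1.12 and 1.26]. If the lattice contains $k$ independent vectors of norm at most $\varrho$, then $|\mathbf b_j|\le2^{(\nu-1)/2}\varrho$ for $j\le k$.

Apply it to $\{(\lambda,\mu\widehat V\lambda):\lambda\in\mathbb Z^\nu\}$. The spanning vectors of $\mathcal Z$ give lattice vectors of norm at most $\sqrt2\rho$. So at least $\dim\mathcal Z$ of the basis vectors have norm at most $2^\nu\rho$.

Conversely, any lattice vector this short has $|\lambda|\le2^\nu\rho$ and $\mu|V\lambda|\le2\cdot2^\nu\rho$. Thus $|V\lambda|<\eta$, which forces $\lambda\in\mathcal Z$. The short basis vectors therefore give a basis of $\mathcal Z$. ∎

*Proof of Theorem 2.1.* We first check that Step 3 consists of relation problems. Fix regular patterns, and set all entries of $R,A,W^2,\dots,W^L$ to one. By (1.1), each $P^\ell_{ji}$ is then a positive integer that does not depend on $j$. This has two consequences.

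First, at this point $E^\ell$ is $S^\ell$ times an invertible diagonal matrix. Some $B\times B$ minor of $E^\ell$ is therefore a nonzero integer polynomial.

Second, $P^\ell_{ji}$ is a nonzero polynomial that is linear in $r_i$ and involves no other residual. Hence $P^\ell_{j1},\dots,P^\ell_{jB}$ are linearly independent. Take
$$
V=(-\beta^\ell_j,P^\ell_{j1},\dots,P^\ell_{jB}),\qquad \mathcal Z=\operatorname{span}\{(1,S^\ell_{j1},\dots,S^\ell_{jB})\}.
$$
An integer vector $(c,c_1,\dots,c_B)\notin\mathcal Z$ has the witness $\sum_i(c_i-cS^\ell_{ji})P^\ell_{ji}$.

*The exceptional event.* Choose $\rho=2^{\operatorname{poly}(N)}$ to bound the spanning vectors in all our relation problems. Let $\mathcal Q$ contain the following polynomials, for every regular list of patterns.

- The witness of every integer $\lambda\notin\mathcal Z$ with $|\lambda|\le2^\nu\rho$, in every relation problem.
- The entries of $A$, the determinant (3.1), and one nonzero $B\times B$ minor of each of $E^1$ and $E^L$.
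- If $L\ge2$, the minor $\det H^{L-1}_J$ for one $J$ with $\det S^{L-1}_J\ne0$.

In the last item, the features are the polynomials given by $H^\ell=S^\ell\odot(W^\ell H^{\ell-1}+b^\ell\mathbf 1^{\mathsf T})$. The minor is affine in each $b^{L-1}_j$, and the coefficient of $\prod_{j\in J}b_j^{L-1}$ is the nonzero integer $\det S^{L-1}_J$. Ordering these variables first shows that it is admissible.

There are at most $2^{N^2}$ lists of patterns, each with $O(N)$ relation problems. So $\mathcal Q$ has size $2^{\operatorname{poly}(N)}$ and degree $\operatorname{poly}(N)$, and it does not depend on $\theta$. By Lemma 4.2, after discarding probability $2^{-N}$ from $\mathcal E$, every member of $\mathcal Q$ has modulus at least $2^{-\operatorname{poly}(N)}$. We work on this event from now on. Every relation problem then satisfies the hypothesis of Lemma 4.3 with a known $\mu=2^{\operatorname{poly}(N)}$.

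*Precision.* All entries of $H^\ell$, $P^\ell$ and $E^\ell$ are at most $2^{\operatorname{poly}(N)}$ in modulus. Together with the lower bounds on the minors, this shows that $\Psi$, $E^1$ and $E^L$ have full column rank, with least singular value at least $2^{-\operatorname{poly}(N)}$. When $K\ge2$ the same holds for $\tilde H^{L-1}$, by the last item above or by (A3).

Consequently, dividing by the entries of $A$, and solving Steps 2 and 4 by least squares, amplifies errors by at most $2^{\operatorname{poly}(N)}$. The same bound holds for the matrix products and fixed-size minors that we form. For the projector in Section 3.4, put $Y=[G^L,\beta^L]$, whose least nonzero singular value $\sigma$ is at least $2^{-\operatorname{poly}(N)}$. For $\xi>0$,
$$
\big\|\xi(\xi I+YY^{\mathsf T})^{-1}-\Pi\big\|\le\xi/\sigma^2 .
$$
Perturbing $Y$ by $\epsilon\le1$ changes the first matrix by $O(\epsilon(1+\|Y\|)/\xi)$. Choosing first $\xi$ and then $\epsilon$ of the form $2^{-\operatorname{poly}(N)}$ gives $\Pi$ to the required accuracy.

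*Execution.* Input accuracy $2^{-t-\operatorname{poly}(N)}$ therefore lets us approximate each $V$, in turn, to within $1/\mu$. Lemma 4.3 and Section 3 give $S^L$ exactly, which fixes an order of the examples. Step 2 gives $R$ to the required accuracy. Step 3 gives $S^{L-1},\dots,S^1$ exactly, and Step 4 gives every $x_i$ to within $2^{-t}$.

The algorithm performs polynomially many lattice reductions, polynomial factorizations and rational linear algebra operations [6], on inputs of bit length polynomial in $N$ and $t$. Stopping it at this time bound makes the bound valid on the exceptional event as well. ∎
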